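# Limits of Active Power Sharing and Voltage Regulation in Microgrids with Passive Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity of grid-forming inverters in a common reference frame gives plug-and-play stability, but recent passive designs leave accurate active power sharing to a slower layer that this guarantee does not cover. We show that the limitation comes from passivity itself. We consider equally rated inverters with impedance loads, about an operating point with equal loads and equal voltages. Let $e$ and $a$ be the small-signal steady-state gains from a load change of any power factor to the sharing error and to the voltage magnitudes. For lines with a common $R/X$ ratio and any connected topology, we determine exactly which positive pairs $(e,a)$ a passive controller can achieve, even with nonlinear dynamics, communication and knowledge of the network. For lossless lines at no load the condition is $e^{2/3}+(\lambda a)^{2/3}\ge1$, where $\lambda$ is the algebraic connectivity of the network. For identical inverters without communication, at no load and with a common ratio, the least error is asymptotic to $1/(2\lambda a)$ as $\lambda a\to\infty$, half that of a conventional virtual impedance. For arbitrary $R/X$ ratios we find the voltage gain needed for $0<e<1/6$ within a factor of six. A version of the common-ratio lower bound is also proved for the nonlinear power flow, under bounds on the load change and the currents.

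## I. INTRODUCTION

An autonomous microgrid relies on grid-forming inverters to hold its voltage and to divide the load among the sources. Inverters and lines are added over time, so stability should follow from conditions that each inverter can check alone. Passivity in a common $DQ$ frame is such a condition, and it remains valid with lossy and dynamic lines [1]–[3].

Ojo, Watson, Laib and Lestas [1] propose an architecture that combines this property with voltage regulation and active power sharing. Their primary controller is passive while its setpoints are fixed. Sharing is then obtained from a consensus law that moves the setpoints, and this law is analysed separately under timescale separation. It is natural to ask whether a better design could meet all three objectives at once. Physics does not appear to forbid it, since on inductive lines active power is moved by angles and not by voltage magnitudes.

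In this paper we show that passivity creates a conflict between *active* power sharing and voltage regulation, even on lossless lines. We quantify the conflict and give controllers that reach the limit.

*Literature review:* Frequency droop shares active power exactly on lossless networks at fixed voltage magnitudes [4]. The known conflict with voltage regulation on such networks concerns reactive power [5]. Droop-controlled devices, however, generally fail to be passive in the $DQ$ frame at low frequencies [6]. Passive designs therefore use a virtual impedance [2] or a damped angle droop [1]. Watson et al. [2] observe that the size of their virtual impedance trades sharing against voltage regulation. That observation, which concerns one family of controllers, is the closest to our work.

Other recent results on the cost of passivity concern relative degree [7] and the least virtual impedance that passivates a given converter [8]. Weaker stability conditions are developed in [9], [10]. We are not aware of an earlier characterization of the sharing accuracy available to all passive controllers. Our lower bounds start from the classical incremental form of Tellegen's theorem [11].

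*Paper contributions:* We consider equally rated inverters and a nominal operating point with equal impedance loads and equal voltages. The results are as follows.

1. For lines with a common impedance angle, we find the exact small-signal trade-off between sharing error and voltage deviation over all passive controllers (Theorem 1).
2. On the same networks we give a further bound for identical inverters without communication, which is asymptotically sharp at no load (Theorem 2). In this class, at no load and in the limit of short lines, the sharing error of the primary controller of [1] can be reduced by at most 25% at equal voltage gain.
3. For arbitrary resistive-inductive lines, we find the voltage gain required for accurate sharing within a factor of six (Theorem 3).
4. We extend the lower bound of Theorem 1 to finite load changes of bounded size, with explicit error terms (Theorem 4).

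*Paper outline:* Section II gives the models. Sections III and IV treat small and finite load changes respectively. Section V contains examples and Section VI concludes. The main proofs are in the appendices.

*Notation:* A $DQ$ vector is written as a complex number $x=x_D+\mathbf jx_Q$. For $x,x'\in\mathbb C^n$ let $\langle x,x'\rangle=x_D^\top x'_D+x_Q^\top x'_Q$, with norm $\|x\|$. A real $2\times2$ matrix acts on $\mathbb C$ through $(x_D,x_Q)$. A real-linear map $Z$ is *passive* if $\langle x,Zx\rangle\ge0$ for all $x$, and *strictly passive* if the inequality is strict for $x\neq0$. We write $\mathbf I$ for the identity, $\mathbf 1$ for the vector of ones and $\Pi=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$. Quantities are in per unit unless stated otherwise.

## II. MODELS AND PRELIMINARIES

### A. Network model

The network is a connected graph with $n\ge2$ buses and incidence matrix $\mathcal B$. Each bus has an inverter, and all ratings are equal. Line $l$ has impedance $z_l=r_l+\mathbf jx_l$ with $r_l\ge0$ and $x_l>0$. Let $Y=\mathcal B\,\mathrm{diag}(z_l^{-1})\,\mathcal B^\top$.

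The shunt admittance at bus $j$, including its load, is $y_0+d_j$. Here $y_0=g_0+\mathbf jb_0$ with $g_0\ge0$ is the nominal value, and $d\in\mathbb C^n$ is an unplanned load change. At equilibrium the bus voltages $v$, inverter currents $i$ and active powers $P$ satisfy

$$i=\big(Y+y_0\mathbf I+\mathrm{diag}(d)\big)v,\qquad P_j=\langle v_j,i_j\rangle. \tag{1}$$

The lines have a *common angle* if $\arg z_l=\psi\in(0,\pi/2]$ for every $l$. In that case $Y=\exp(-\mathbf j\psi)\mathcal L$, where $\mathcal L$ is the Laplacian with weights $|z_l|^{-1}$. We denote the smallest positive eigenvalue of $\mathcal L$ by $\lambda$.

### B. Inverter model in the common reference frame

The inverters and their controllers are treated as one time-invariant system, with state $x$ and port variables $(v,i)$. This system may be nonlinear, of any order, and centralized. It may be designed with knowledge of $Y$ and $y_0$. It senses $d$ only through $v$ and $i$.

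**Assumption 1.** For $d$ near zero the microgrid has an equilibrium $(x(d),v(d),i(d))$ that is continuously differentiable in $d$, and $v(0)=\mathbf 1$.

Thus both objectives are met exactly at the nominal load.

### C. Passivity

As in [1], the inverter system is *passive about an equilibrium* $(x^*,v^*,i^*)$ if there is a continuously differentiable storage function $S\ge0$ such that

$$\dot S\le-\langle v-v^*,\,i-i^*\rangle \tag{2}$$

in a neighbourhood of that equilibrium.

**Assumption 2.** The inverter system is passive about the equilibrium at $d=0$.

This holds if each inverter is passive, as is required in [1]. We call a system that satisfies Assumptions 1 and 2 a *passive controller*.

**Lemma 1.** Let $(v',i')$ be the derivative of $(v,i)$ along a differentiable curve of equilibria, at a point about which the inverter system is passive. Then $\langle v',i'\rangle\le0$.

*Proof.* At neighbouring equilibria on the curve, $\dot S=0$. Divide (2) by the square of the parameter increment and pass to the limit. ∎

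### D. Performance measures

Let $-w$, $\tilde i$ and $\tilde P$ be the first-order changes of $v$, $i$ and $P$ caused by $d$. The first-order change of the voltage magnitudes is then $-w_D$. Define

$$u=\tilde i+\mathbf jb_0w,\qquad \hat Y=Y+g_0\mathbf I .$$

Linearizing (1) and applying Lemma 1 gives

$$u+\hat Yw=d,\qquad \tilde P=u_D-g_0w_D,\qquad \langle u,w\rangle\ge0. \tag{3}$$

A controller *achieves* $(e,a)$ if

$$\|\Pi\tilde P\|\le e\|d\|\quad\text{and}\quad\|w_D\|\le a\|d\|\qquad\text{for all } d\in\mathbb C^n. \tag{4}$$

Exact sharing corresponds to $e=0$. Stiff voltage sources, which do not share at all, achieve $(1,0)$.

A *static law* $w=Zu$ is the memoryless affine relation between $v$ and $i$ whose deviations from the nominal point obey this equation. It is a passive controller, with $S=0$, whenever $Z$ is passive and $\mathbf I+\hat YZ$ is invertible.

## III. LIMITS FOR SMALL LOAD CHANGES

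### A. Lines with a common angle

For $\mu>0$ and $y\in\mathbb C$ define

$$h(\mu,y)=\frac{2\mu}{|\mu+y|+|\mu-y|}.$$

The parallelogram law gives

$$h(\mu,y)\ge\frac{\mu}{\sqrt{\mu^2+|y|^2}},\qquad\text{with equality if }\operatorname{Re}y=0. \tag{5}$$

Our main result is the following. It is proved in Appendix A.

**Theorem 1 (Exact trade-off).** Let the lines have a common angle $\psi$, let $y=g_0+\lambda\exp(-\mathbf j\psi)$, and let $e,a>0$. Some passive controller achieves $(e,a)$ if and only if

$$e+(\mu+g_0)\,a\ \ge\ h(\mu,y)\qquad\text{for all }\mu>0. \tag{6}$$

When (6) holds, a static law achieves $(e,a)$. If in addition $k=a/(e+g_0a)$ satisfies $k|y|\ge1/8$, this law can be taken as

$$w_j=k\begin{bmatrix}1&0\\2\tau&\tau^2\end{bmatrix}(\Pi u)_j,\qquad j=1,\dots,n, \tag{7}$$

where $t=1/\tau$ is a positive root of

$$t^4+k\,|\operatorname{Im}y|\,t\,(t^2-1)=k^2|y|^2. \tag{8}$$

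**Corollary 1.** For lines with a common angle, every passive controller that achieves $(e,a)$ satisfies

$$(e+g_0a)^{2/3}+(|y|a)^{2/3}\ge1. \tag{9}$$

For lossless lines and $g_0=0$, a pair $e,a>0$ is achievable if and only if

$$e^{2/3}+(\lambda a)^{2/3}\ge1 .$$

*Proof.* Put $\mu=|y|\tan\phi$. By (5), condition (6) implies

$$\frac{e+g_0a}{\sin\phi}+\frac{|y|a}{\cos\phi}\ge1\qquad\text{for all }\phi\in(0,\pi/2),$$

and the two conditions are equivalent when $\operatorname{Re}y=0$. By Hölder's inequality, the infimum of this expression over $\phi$ is the left side of (9) raised to the power $3/2$. ∎

**Remark 1.** The origin of the conflict is easiest to see on lossless lines. Sharing requires the angles to respond to active load with a gain close to $1/\lambda$. The supply rate in (2) pairs angles with reactive currents. When a lagging load moves across the network, this pairing produces a term of the wrong sign, and the voltage magnitudes must move to offset it.

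**Remark 2.** Let $y_0=0$. The conventional virtual impedance $w=k\exp(\mathbf j\psi)\Pi u$ traces the line $e+\lambda a=1$ as $k$ varies. Inequality (9) implies $e+\lambda a\ge1/\sqrt2$. No passive controller can therefore improve both gains by more than a factor $\sqrt2$. On lossless lines, (7) attains this factor at $e=\lambda a$.

The law (7) needs only one communicated signal, the mean of $u$. Its first row droops the voltage magnitude with active current, even on inductive lines. Droop of that type with a common clock is used in [12].

**Remark 3.** The lower bounds of this section use passivity only through Lemma 1. By the usual converse-passivity argument (cf. [13]), its conclusion is also necessary for stability with arbitrary passive networks.

To see this, let $g_0>0$ and suppose that the linearization of one inverter has a steady state with $\langle\tilde v,\tilde i\rangle>0$. Join two copies by a symmetric two-port with common-mode admittance $y_0$ and differential-mode admittance $\tilde i/\tilde v$. Both have positive real part, so the two-port can be built from RLC elements and ideal transformers. The linearized closed loop then has a zero eigenvalue. Stability conditions that apply only to restricted classes of networks are not covered by this argument.

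### B. Identical inverters without communication

Without communication, the impedance that shares a load change also sets the voltage drop when the total load changes. This gives a further restriction, proved in Appendix B.

**Theorem 2.** Let the lines have a common angle. Suppose that a passive controller achieves $(e,a)$ and has linearized steady state $w_j=Z\tilde i_j$, with the same $Z\in\mathbb R^{2\times2}$ at every bus. Then

$$e+2g_0a\ \ge\ \frac1{\sqrt2+2\lambda a}. \tag{10}$$

Conversely, if $y_0=0$ and $a>0$, the passive impedance

$$Z=\frac a{\sqrt2}\begin{bmatrix}1&-1\\3&1\end{bmatrix} \tag{11}$$

achieves $(e,a)$ with

$$e=\frac{1+\lambda a}{1+\sqrt2\lambda a+2\lambda^2a^2}.$$

At no load, the least error in this class is therefore asymptotic to $1/(2\lambda a)$ as $\lambda a\to\infty$. A conventional virtual impedance is multiplication by a complex number of modulus at most $a$, so it has $e\ge1/(1+\lambda a)$. Asymptotically, (11) halves this error, and no further improvement is possible.

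### C. Arbitrary lines

Since $x_l>0$ for all lines, $\hat Y$ is invertible on the range of $\Pi$. Let $\zeta$ be the spectral norm of this inverse. For lines with a common angle, $\zeta=1/|y|$. The next result is proved in Appendix C.

**Theorem 3.** For arbitrary line impedances with $r_l\ge0$ and $x_l>0$, every passive controller that achieves $(e,a)$ with $e<1/6$ has $a\ge\zeta/6$. For every $e>0$, a passive static law achieves $(e,\zeta)$.

### D. Implementation

The static laws above are idealized. They can be approached with the averaged inverter model of [1], whose AC side is

$$L_f\dot i_f=-z_fi_f+v_x-v_o,\quad C_f\dot v_o=-y_sv_o+i_f-i,\quad L_c\dot i=-z_ci+v_o-v. \tag{12}$$

Here $z_f$, $y_s$ and $z_c=R_c+\mathbf jX_c$ have positive real parts, and $v_x=\frac12v_{dc}m$. Each DC link obeys

$$C_{dc}\dot v_{dc}=-G_{dc}v_{dc}+i_{dc}-\tfrac12\langle i_f,m\rangle,\qquad G_{dc}>0.$$

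The control inputs are $m$ and $i_{dc}$.

**Proposition 1.** For every strictly passive real-linear map $Z'$ on $\mathbb C^n$, there is a controller for this model that makes it strictly passive about the nominal point, with steady state $w=Z'\tilde i$. The controller is decentralized if $Z'$ is block diagonal.

The proof is in Appendix D. Given a passive static law $w=Zu$, take $Z'=((Z+\eta\mathbf I)^{-1}-\mathbf jb_0)^{-1}$ with $\eta>0$. The steady state is then $w=(Z+\eta\mathbf I)u$, and its gains tend to those of the static law as $\eta\to0$. The construction does not address transient speed or modulation limits.

## IV. LIMITS FOR FINITE LOAD CHANGES

Voltage specifications are bands and not gains. A nonlinear controller could have a large gain at the nominal point and still remain within a band. The next theorem bounds such controllers, using the exact equations (1) and only local passivity about each equilibrium. It is proved in Appendix E.

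**Theorem 4.** Let the lines have a common angle $\psi$. Let $\xi$ be a real eigenvector of $\mathcal L$ with eigenvalue $\ell>0$ and $\|\xi\|_\infty=1$, and let $0<\kappa\le\frac14g_0\sin\psi$.

Suppose that the load changes $d=c\,\xi$, with $c\in\mathbb C$ and $|c|\le\kappa$, have equilibria that are continuously differentiable in $c$, with $v(0)=\mathbf 1$. Suppose that the inverter system is passive about each of them, and that at each of them

$$|(\Pi P)_j|\le E,\qquad \big||v_j|^2-1\big|\le2\epsilon,\qquad |(Yv)_j|\le F\qquad\text{for all }j .$$

Then for every $\mu>0$,

$$\frac{\|\xi\|_1}{\kappa\|\xi\|^2}\Big(E+\big(\mu+\tfrac52g_0\big)\epsilon\Big)\ \ge\ h\big(\mu,\ell\exp(-\mathbf j\psi)\big)-\frac{F^2}{2g_0\,\ell\sin\psi}. \tag{13}$$

**Remark 4.** A bound $F$ on the net bus currents follows from the inverter current rating. For two inverters, $\xi=(1,-1)^\top$ and the prefactor in (13) is $1/\kappa$. Let $\epsilon\to0$ with $\ell\epsilon$, $\mu/\ell$, $\kappa$, $g_0$, $\psi$ and $F$ fixed. Then (13) tends to the no-load form of (6), with $e=E/\kappa$ and $a=\epsilon/\kappa$. In this limit, nonlinear controllers obey the same trade-off over the whole load range. On a ring of identical lines, the cosine eigenvectors give a prefactor of at most $\sqrt2/\kappa$ for every $n$.

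## V. EXAMPLES

### A. The primary controller of [1]

In the notation of [1], the primary controller at no load and zero angle has the steady-state impedance

$$Z=\begin{bmatrix}R_c&-(X_c+n_q)\\X_c+V_nk_p/k_I&R_c\end{bmatrix}. \tag{14}$$

This is passive if and only if $|V_nk_p/k_I-n_q|\le2R_c$. The impedance (11) has the same form, and it meets this condition with equality. The parameters in Table I of [1] are close to equality: the two sides are $0.389\,\Omega$ and $0.4\,\Omega$.

Consider lines with a common angle and let $\lambda\to\infty$. The gain $a$ tends to the norm of the first row of $Z$, and $\lambda e$ tends to the norm of the first row of $Z^{-1}$. With the tabulated values,

$$\lambda ae\ \to\ \frac{R_c^2+(X_c+n_q)^2}{\det Z}\approx0.66 .$$

The corresponding limit is $1$ for a conventional virtual impedance. By Theorem 2, it is at least $1/2$ for identical passive inverters without communication. In this regime the design of [1] is better than a conventional virtual impedance, and its error can be reduced by at most a further 25%.

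### B. The secondary controller of [1]

With the secondary controller active, the first row of (14) still applies and $\Pi\tilde i_D=0$. On an unloaded lossless network this gives $e=0$. In a mode with eigenvalue $\ell>0$, the voltage gain is $b/(1+\ell b)$ with $b=X_c+n_q$. Hence $a=(R_c^2+b^2)^{1/2}$, the gain of the uniform mode, for every such network.

By Corollary 1, no passive controller matches this steady-state performance once $\lambda a<1$. On such networks the secondary layer cannot be redesigned to make the complete scheme passive without a loss of performance.

### C. A feeder

A path of $n$ buses with identical lines of impedance $z$ has $\lambda=4\sin^2(\pi/2n)/|z|$. At no load, (9) gives

$$a\ge(1-e^{2/3})^{3/2}\,\frac{n^2|z|}{\pi^2}\qquad\text{for } e\le1 .$$

The voltage gain needed for a fixed accuracy $e<1$ thus grows quadratically with the number of inverters.

For a numerical instance, take $n=20$, $|z|=0.01$, any line angle and any $g_0\le0.5$. If $a=0.05$, then (9) gives $e>0.58$ for every passive controller.

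## VI. CONCLUSION

Passivity in a common reference frame limits active power sharing at a given level of voltage regulation, even when the lines are lossless and communication is unrestricted. For equal ratings and a uniform nominal operating point, we found the small-signal limit exactly for lines with a common angle, and within a constant factor for arbitrary lines. We also gave a bound for identical local controllers and a bound for finite load changes. The exact limit for unequal line angles, or for a nominal point with power flowing in the lines, remains open.

## APPENDIX A: PROOF OF THEOREM 1

We use two lemmas about a single mode. Write $y=G-\mathbf jB$, so that multiplication by $y$ is the matrix $\begin{bmatrix}G&B\\-B&G\end{bmatrix}$.

**Lemma 2.** Let $G\ge0$, $\mu>0$ and $\sigma=(\mu+y)/|\mu+y|$. If $\hat u,\hat w\in\mathbb C$ satisfy $\hat u+y\hat w=\sigma$, then

$$\hat u_D+\mu\hat w_D\ \ge\ h(\mu,y)+|\mu-y|\,\langle\hat u,\hat w\rangle .$$

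*Proof.* Let $m=|\mu-y|$, $h=h(\mu,y)$ and $\theta=\mu-\bar y-m\sigma$. After substituting $\hat u=\sigma-y\hat w$, the left side minus the right side is

$$mG|\hat w|^2+\langle\theta,\hat w\rangle+\sigma_D-h. \tag{15}$$

Since $\mu-\bar y=(\mu+y)-2G$ and $|\mu+y|-m=2Gh$,

$$|\theta|^2=2m^2-2m\big(|\mu+y|-2G\sigma_D\big)=4mG(\sigma_D-h).$$

If $mG>0$, then (15) equals $mG\,|\hat w+\theta/(2mG)|^2\ge0$. If $mG=0$, then $\theta=0$, and $\sigma_D=h$ directly from the definitions. ∎

Denote the matrix in (7), including the factor $k$, by $Z_{k,\tau}$. It is passive, because $\langle x,Z_{k,\tau}x\rangle=k(x_D+\tau x_Q)^2$. For $G,B\ge0$ we have

$$\Delta:=\det(\mathbf I+yZ_{k,\tau})=1+k(G+2B\tau+G\tau^2)+k^2\tau^2|y|^2>0 .$$

The first row of $(\mathbf I+yZ_{k,\tau})^{-1}$ is $(1+k\tau^2G,\,-k\tau^2B)/\Delta$. Its norm is

$$\varphi=|1+k\tau^2y|/\Delta .$$

**Lemma 3.** Let $G\ge0$, $B>0$ and $k>0$.

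(i) Equation (8) has a positive root $t$. With $\tau=1/t$ and $\mu=t^2/k$ we have $(1+k\mu)\varphi=h(\mu,y)$. If $k|y|\ge1/8$, then $\tau^2\le8$.

(ii) For fixed $k$ and $\tau>0$ with $\tau^2\le8$, $\varphi$ is nonincreasing in $G$ and in $B$.

*Proof.* (i) A positive root exists by the intermediate value theorem. If $t\le1$, then (8) gives $t^2\ge k|y|$, which proves the last claim. Substitution gives

$$\mu^2\Delta=\begin{bmatrix}1&t\end{bmatrix}M\begin{bmatrix}1\\t\end{bmatrix},\qquad M=\begin{bmatrix}\mu^2+\mu G&\mu B\\\mu B&|y|^2+\mu G\end{bmatrix}.$$

Dividing (8) by $k^2$ gives $\mu^2+\mu Bt=|y|^2+\mu B/t$. Hence $(1,t)^\top$ is a positive eigenvector of the positive matrix $M$, and it belongs to the larger eigenvalue.

The trace of $M$ is $|\mu+y|^2$, and its discriminant is

$$(\mu^2-|y|^2)^2+4\mu^2B^2=|\mu+y|^2|\mu-y|^2 .$$

Therefore

$$\mu^2\Delta=\tfrac12(1+t^2)\,|\mu+y|\,\big(|\mu+y|+|\mu-y|\big).$$

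The identity follows from $k\mu=t^2$ and $\varphi=\mu|\mu+y|/(\mu^2\Delta)$.

(ii) Put $\alpha=1+k\tau^2G$, $\gamma=1+kG$ and $\beta=k\tau B$. Then

$$\varphi=\frac{\sqrt{\alpha^2+\tau^2\beta^2}}{\alpha\gamma+2\beta+\beta^2}.$$

The inequality $\partial\varphi/\partial G\le0$ reduces to $2\tau^2\alpha\beta\le\alpha^3+\tau^4\gamma\beta^2$, which holds since $\alpha,\gamma\ge1$.

With $s=\beta/\alpha$ and $\tau^2\gamma=\tau^2+\alpha-1$, the inequality $\partial\varphi/\partial B\le0$ reduces to

$$2+(\alpha+1)s+\tau^2(\alpha s^3-s)\ge0 .$$

Since $\alpha\ge1$, the left side is at least $(1+s)\big(2-\tau^2s(1-s)\big)$. This is nonnegative for $\tau^2\le8$. ∎

We now prove the theorem. Take a real orthonormal eigenbasis of $\mathcal L$. In the mode with eigenvalue $\ell$, the matrix $\hat Y$ acts as $y_\ell=g_0+\ell\exp(-\mathbf j\psi)$. Because the basis is real, taking modal components commutes with taking $D$-components.

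*Necessity.* Fix $\mu>0$. Let $\xi$ be a basis vector with eigenvalue $\lambda$, and take $d=\sigma\xi$ with $\sigma$ as in Lemma 2. By (3), the components $\hat u=\xi^\top u$ and $\hat w=\xi^\top w$ satisfy $\hat u+y\hat w=\sigma$.

In every other mode, the component of $u$ is $-y_\ell$ times that of $w$. These modes contribute nonpositive terms to $\langle u,w\rangle\ge0$, so $\langle\hat u,\hat w\rangle\ge0$. Using $\Pi\xi=\xi$, (4) and Lemma 2,

$$e+(\mu+g_0)a\ \ge\ \xi^\top\big(\tilde P+(\mu+g_0)w_D\big)=\hat u_D+\mu\hat w_D\ \ge\ h(\mu,y).$$

*Sufficiency.* The function $|\mu+y|+|\mu-y|$ is convex and even in each of $G$ and $B$. Hence (6) also holds with $y_\ell$ in place of $y$, for every $\ell\ge\lambda$.

Let $k=a/(e+g_0a)$. In each mode with $\ell\ge\lambda$, use the law $\hat w=Z_{k,\tau}\hat u$, with $\tau$ and $\mu$ given by Lemma 3(i) for $y_\ell$. Then

$$(1+k\mu)\varphi=h(\mu,y_\ell)\le e+(\mu+g_0)a=(1+k\mu)(e+g_0a),$$

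so $\varphi\le e+g_0a$. Since $\hat w_D=k\hat u_D$, the voltage gain of the mode is $k\varphi\le a$, and its power gain is $(1-g_0k)\varphi\le e$.

In the uniform mode set $\hat w=0$. This mode contributes to neither $w_D$ nor $\Pi\tilde P$. The resulting static law is passive and achieves $(e,a)$.

If $k|y|\ge1/8$, Lemma 3(ii) shows that the value of $\tau$ chosen for $\ell=\lambda$ gives $\varphi\le e+g_0a$ for all $\ell\ge\lambda$. This is the law (7). ∎

## APPENDIX B: PROOF OF THEOREM 2

*Lower bound.* The equation $\tilde i+(Y+y_0\mathbf I)Z\tilde i=d$ is solvable for every $d$, so each of its modal blocks is invertible. In particular $\mathbf I+y_0Z$ is invertible. Every $\tilde i$ occurs for some $d$, so $Z$ is passive by (3).

Put $p=d-Yw=\tilde i+y_0w$ and $Z_0=Z(\mathbf I+y_0Z)^{-1}$. Then $w_j=Z_0p_j$, the map $Z_0$ is passive, and $\tilde P=p_D-2g_0w_D$. Write the first row of $Z_0$ as $(k,-\beta)$. Passivity gives $k\ge0$, and uniform load changes give $k^2+\beta^2\le a^2$.

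Let $y=\lambda\exp(-\mathbf j\psi)$ and $e'=e+2g_0a$. Take $d=\hat d\,\xi$, where $\xi$ is a real unit eigenvector for $\lambda$. Define

$$\hat u=\xi^\top p,\qquad \hat w=(Z_0-\mathbf j\beta)\hat u,\qquad c=1+\mathbf j\beta y .$$

Then

$$c\hat u+y\hat w=\hat d,\qquad \hat w_D=k\hat u_D,\qquad\langle\hat u,\hat w\rangle\ge0,\qquad|\hat u_D|\le e'|\hat d| .$$

Suppose that $c\ne0$. The number $y'=y/c$ has real part $\operatorname{Re}y/|c|^2\ge0$. Apply Lemma 2 to $y'$, with $\mu=|y'|$ and $\hat d=c\sigma$. Together with (5), this gives

$$\tfrac1{\sqrt2}\le(1+k|y'|)\,e'|c|=e'(|c|+k\lambda).$$

If $c=0$, take $\hat d=y$. Then $\hat w=1$, so $1\le e'k\lambda$ and the same bound holds. Finally,

$$|c|+k\lambda\le1+\lambda(|\beta|+k)\le1+\sqrt2\lambda a,$$

which proves (10).

*Upper bound.* Let $s=a/\sqrt2$. The matrix (11) is passive, since $\langle x,Zx\rangle=s(x_D+x_Q)^2$. In a mode with admittance $y_\ell=G-\mathbf jB$ of modulus $\ell\ge0$,

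$$\Delta=\det(\mathbf I+y_\ell Z)=1+s(2G+4B)+4s^2\ell^2\ge1+\sqrt2a\ell+2a^2\ell^2 .$$

The first row of $\Delta(\mathbf I+y_\ell Z)^{-1}$ is $(1+s(G+B),\,s(G-B))$, whose norm is at most $1+a\ell$. The function $(1+x)/(1+\sqrt2x+2x^2)$ is decreasing for $x\ge0$. This gives the stated $e$ in all modes with $\ell\ge\lambda$.

The first row of $\Delta Z(\mathbf I+y_\ell Z)^{-1}$ is $s(1+4sG,\,-1-4sB)$. Its squared norm is

$$a^2\big(1+4s(G+B)+8s^2\ell^2\big)\le a^2(2\Delta-1)\le a^2\Delta^2 .$$

The voltage gain is therefore at most $a$ in every mode. ∎

## APPENDIX C: PROOF OF THEOREM 3

Write the inverse of $\hat Y$ on the range of $\Pi$, extended by zero, as $R+\mathbf jX$. The matrices $R$ and $X$ are real, symmetric and positive semidefinite.

Let $d=\Pi d$ and $f=\hat Y\Pi w$. Then $\Pi w=(R+\mathbf jX)f$ and $\Pi u=d-f$. By (3),

$$d_D^\top w_D+d_Q^\top(Xf_D+Rf_Q)=\langle d,w\rangle\ge\langle\hat Yw,w\rangle\ge f_D^\top Rf_D+f_Q^\top Rf_Q .$$

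Completing the square in $f_Q$ gives

$$f_D^\top Rf_D-d_Q^\top Xf_D\le d_D^\top w_D+\tfrac14d_Q^\top Rd_Q. \tag{16}$$

Suppose that $e<1/6$ and $a<\zeta/6$. Since $g_0\zeta\le1$,

$$\|d_D-f_D\|\le(e+g_0a)\|d\|\le\tfrac13\|d\| .$$

First take $d=\xi$, a real unit eigenvector of $R$ for the eigenvalue $\|R\|$, with $\Pi\xi=\xi$. Then $\xi^\top f_D\ge2/3$, and (16) gives $\|R\|\le9a/4$.

Next take $d=(1-\mathbf j)\xi$, with $\xi$ the corresponding eigenvector of $X$. Then $\xi^\top f_D\ge1-\sqrt2/3$, and (16) gives

$$(1-\sqrt2/3)\|X\|\le\sqrt2a+\tfrac14\|R\|\le(\sqrt2+9/16)\,a .$$

Hence $\|X\|\le15a/4$. It follows that $\zeta\le\|R\|+\|X\|\le6a$, a contradiction.

For the second claim, take $w=k\Pi u$ with $k^{-1}=g_0+e/\zeta$. Then $(k^{-1}\mathbf I+\hat Y)w=\Pi d$. Since $\langle w,\hat Yw\rangle\ge0$, we have $\|\hat Yw\|\le\|d\|$, and so $\|w\|\le\zeta\|d\|$. Moreover, $\Pi\tilde P=(k^{-1}-g_0)w_D$ has norm at most $e\|d\|$. ∎

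## APPENDIX D: PROOF OF PROPOSITION 1

At each inverter set $m=2v_x/v_{dc}$ and $i_{dc}=\frac12\langle i_f,m\rangle+G_{dc}v_{dc,r}$, where $v_{dc,r}>0$ is the DC setpoint. The DC link is then decoupled and exponentially stable, and $v_x$ is a free input.

In real coordinates, the deviations in (12) satisfy

$$\tilde v=H(s)\tilde v_x-\big(sL_c+Z_F(s)\big)\tilde i .$$

The matrices $H$ and $Z_F$ are stable and proper, and $H(0)=(1+z_fy_s)^{-1}$ is invertible. Since the $LC$ stage is passive, the Hermitian part of $Z_F(\mathbf j\omega)$ is at least $R_c\mathbf I$.

Let $q(s)=\frac1K\sum_{l=1}^K(1+2^ls)^{-1}$. Then $q(0)=1$, and on the imaginary axis

$$0\le\operatorname{Re}q\le1,\qquad|\operatorname{Im}q|\le4/K,\qquad|q(\mathbf j\omega)|\le1/|\omega| .$$

The middle bound follows by summing $\min\{2^l|\omega|,(2^l|\omega|)^{-1}\}$ over $l$.

Apply the feedback $\tilde v_x=-q(Ts)H(0)^{-1}(Z'-Z_F(0))\tilde i$. This replaces $Z_F$ by the stable matrix

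$$Z_T(s)=Z_F(s)+q(Ts)H(s)H(0)^{-1}\big(Z'-Z_F(0)\big),\qquad Z_T(0)=Z' .$$

Both $H(\mathbf j\omega)-H(0)$ and $Z_F(\mathbf j\omega)-Z_F(0)$ are bounded by a constant times $|\omega|$. With $r=\operatorname{Re}q(\mathbf jT\omega)$, it follows that, uniformly in $\omega$,

$$Z_T(\mathbf j\omega)=(1-r)Z_F(\mathbf j\omega)+rZ'+O(1/K+1/T).$$

For large $K$ and $T$, the Hermitian part of $Z_T(\mathbf j\omega)$ is therefore positive definite for all $\omega\in\mathbb R\cup\{\infty\}$. By the strict KYP lemma [14], a realization with a Hurwitz state matrix and this frequency-domain property has a positive definite quadratic storage function, with dissipation that is strict in the state and the input. Adding $\frac12L_c\|\tilde i\|^2$ and the squared DC voltage errors gives the required storage function.

All matrices in the feedback are block diagonal when $Z'$ is. ∎

## APPENDIX E: PROOF OF THEOREM 4

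Let $y=\ell\exp(-\mathbf j\psi)$ and $N=\|\xi\|^2$. Take $\sigma$ from Lemma 2, and put $d=\kappa\sigma\xi$ and $D=\mathrm{diag}(d)$. For $s\in[0,1]$, let $w(s)=\mathbf 1-v(sd)$ be the exact voltage drop.

Differentiating (1) along this path and applying Lemma 1 gives

$$\langle d,w'\rangle\ge\langle w',Yw'\rangle+(g_0-\kappa)\|w'\|^2+\langle w',Dw\rangle .$$

Since $w(0)=0$, we have, as in Opial's inequality [15],

$$\int_0^1|w_j'||w_j|\,ds\le\tfrac12\Big(\int_0^1|w_j'|\,ds\Big)^2\le\tfrac12\int_0^1|w_j'|^2ds .$$

Integrate the differential inequality and use $g_0-\frac32\kappa\ge\frac58g_0$. Then apply Jensen's inequality to the two nonnegative quadratic forms. Writing $w=w(1)$ from now on, we obtain

$$\langle d,w\rangle\ge\langle w,Yw\rangle+\tfrac58g_0\|w\|^2 .$$

Put $\hat w=\xi^\top w/(N\kappa)$ and $\hat u=\sigma-y\hat w$. We have $\langle d,w\rangle=N\kappa^2\langle\sigma,\hat w\rangle$ and $\langle w,Yw\rangle\ge N\kappa^2|\hat w|^2\operatorname{Re}y$. Hence

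$$N\kappa^2\langle\hat u,\hat w\rangle\ge\tfrac58g_0\|w\|^2. \tag{17}$$

Define

$$\rho_j=\tfrac12(1-|v_j|^2)=w_{D,j}-\tfrac12|w_j|^2,\qquad g_j=g_0+d_{D,j},\qquad f=Yv=-Yw .$$

By (1), $P_j=g_j(1-2\rho_j)+f_{D,j}-\langle w_j,f_j\rangle$. Since $\xi^\top\mathbf 1=0$,

$$\Sigma:=\sum_j\xi_j\big(P_j+(\mu+2g_j)\rho_j\big)=N\kappa(\hat u_D+\mu\hat w_D)-\sum_j\xi_j\Big(\langle w_j,f_j\rangle+\frac\mu2|w_j|^2\Big).$$

Let $\nu=|\mu-y|/\kappa$. Lemma 2, (17) and the Cauchy–Schwarz inequality give

$$\Sigma\ge N\kappa\,h(\mu,y)+\Big(\tfrac58\nu g_0-\tfrac\mu2\Big)\|w\|^2-F\sqrt N\,\|w\| .$$

Now $|\mu-y|\ge\max\{\mu,\ell\}\sin\psi$. Thus $\mu/2\le\nu g_0/8$ and $\nu\ge\ell\sin\psi/\kappa$. Minimizing over $\|w\|$ yields

$$\Sigma\ge N\kappa\,h(\mu,y)-\frac{NF^2}{2\nu g_0}\ge N\kappa\Big(h(\mu,y)-\frac{F^2}{2g_0\ell\sin\psi}\Big).$$

On the other hand, $\xi^\top P=\xi^\top\Pi P$ and $0\le g_j\le\frac54g_0$. Therefore $\Sigma\le\|\xi\|_1\big(E+(\mu+\frac52g_0)\epsilon\big)$, which proves (13). ∎
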